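\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Mon}{\mathcal{M}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\Log}{\mathcal{L}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Ax}{\mathrm{Ax}}
\renewcommand{\phi}{\varphi}

\title{Compactness and Strong Completeness of\\
Coalgebraic Dynamic Logics with Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic logics with iteration are usually proved only weakly complete, since
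Propositional Dynamic Logic (PDL) is not compact over Kripke models. We
determine for which types of coalgebras this limitation is real. Iteration is
read as a least fixpoint, languages are countable, and modalities are unary
and monotone. For an arbitrary set functor, we give a one-step condition that
is necessary and sufficient for compactness of dual-free dynamic logic with
union and intersection. Imposed on the dual modalities as well, it
characterises compactness of the coalgebraic $\mu$-calculus. For a monad with
joins, a diamond-like predicate lifting $\lambda$ whose transpose is a monad
morphism, and a one-step sound and complete base logic, we obtain a dichotomy:
the usual finitary dual-free calculus is strongly complete if and only if
$\lambda$ \emph{fails} to preserve the union of some increasing
$\omega$-chain. In exactly these cases, an infinitary version of the induction
rule yields completeness for global consequence. In particular, dual-free Game
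Logic is strongly complete for its intended semantics, full Game Logic is
compact, and PDL and the modal $\mu$-calculus are strongly complete for the
filter monad.
\end{abstract}

\section{Introduction}

Propositional Dynamic Logic (PDL) \cite{FL} and Game Logic (GL)
\cite{Parikh} can express that a goal is eventually reached. Over Kripke
models this destroys compactness: ``$p$ is reachable'' is compatible with
finitely many of the statements ``$p$ is not reachable within $n$ steps'', but
not with all of them. Accordingly, the generic strong completeness theorems of
coalgebraic logic concern languages without fixpoints \cite{SP,HKL}, whereas
the generic theorems for fixpoint languages establish weak completeness
\cite{HK,SV}. Hansen and Kupke \cite{HK}, whose dynamic logics are parametric
in a monad, remark that strong completeness fails for them just as it does for
PDL.

Once the monad is a parameter, however, one can ask \emph{for which monads it
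fails}. The counterexample above needs the least fixpoint to be reached in
$\omega$ steps. This is not so for the monotone neighbourhood monad that
underlies GL, nor for the filter monad proposed at the end of \cite{HK}. The
question is whether some other counterexample takes its place.

Our main contribution is an exact answer, for countable languages with
monotone unary modalities and with iteration read as a least fixpoint. It comes
in two parts. Theorem~\ref{thm:compact} applies to all set functors. It shows
that compactness of dual-free dynamic logic with intersection, and compactness
of the coalgebraic $\mu$-calculus, are each equivalent to a one-step property
that we call tightness. Theorem~\ref{thm:strong} applies to monads with joins
and a diamond-like modality, over a one-step sound and complete base logic. It
shows that the familiar counterexample is then the only obstacle: the finitary
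dual-free calculus is strongly complete precisely when the modality is
discontinuous. Thus Parikh's axioms for dual-free GL are strongly complete, with
no change to the calculus or to its models. For discontinuous modalities we also
axiomatise global consequence, which needs an infinitary rule.

The closest earlier results that we know of concern common knowledge. Lismont
and Mongin \cite{LM} prove strong completeness for logics of common belief with
weakened monotonicity. Shamkanov \cite{Sham} proves that common knowledge over
$\mathbf{S4}$ is strongly complete for topological models, and captures global
consequence by infinitary derivations. These are positive results for
particular logics with a single fixpoint connective. Our conditions are
necessary as well as sufficient, they allow nested iteration, and the
compactness criterion allows arbitrary alternation of fixpoints. The idea of
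realising a theory at a limit point placed above models of its finite parts
comes from Shehtman's ultrabouquets \cite{Sheh}. Our infinitary rule is a
simultaneous form of the principle that Santocanale \cite{Sant} used to obstruct
completions of $\mu$-algebras, and that also appears in \cite{Sham}.

\section{Coalgebraic Dynamic Logic}

\subsection{Coalgebraic fixpoint logic}

Let $G\colon\mathsf{Set}\to\mathsf{Set}$ be a functor with $G1\neq\emptyset$.
A \emph{modality} is a monotone predicate lifting for $G$, that is, a family of
monotone maps $\heartsuit_X\colon\Pow X\to\Pow GX$ with
\[ Gf(t)\in\heartsuit_Y(U)\iff t\in\heartsuit_X(f^{-1}(U))
   \qquad\text{for all } f\colon X\to Y. \]
Its \emph{dual} is the modality
$U\mapsto GX\setminus\heartsuit_X(X\setminus U)$. We fix a nonempty countable
set $\Lambda$ of modalities, and write $\Lambda^\pm$ for $\Lambda$ together with
the duals of its members. The letter $a$ ranges over $\Lambda$, and $\heartsuit$
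over $\Lambda^\pm$.

A \emph{constraint over $X$} is an expression $\heartsuit U$ with
$U\subseteq X$. It is satisfied by $t\in GX$ if $t\in\heartsuit_X(U)$. We call
$(G,\Lambda)$ \emph{one-step compact} if, for every $X$, every countable and
finitely satisfiable set of constraints over $X$ is satisfiable.

Let $P_0$ be a countably infinite set of atomic propositions. A \emph{model}
$(X,\gamma,V)$ consists of a coalgebra $\gamma\colon X\to GX$ and a valuation
$V\colon P_0\to\Pow X$. It interprets $\heartsuit$ by the monotone operator
$\sem{\heartsuit}(U)=\gamma^{-1}(\heartsuit_X(U))$. The formulas of the
\emph{coalgebraic $\mu$-calculus} \cite{CKP}, or \emph{$\mu$-formulas}, are
\[ \phi::=p\mid\neg p\mid\bot\mid\top\mid\phi\wedge\phi\mid\phi\vee\phi\mid
   \dia{\heartsuit}\phi\mid\mu p.\phi\mid\nu p.\phi , \]
where $p$ may be bound only if the literal $\neg p$ is not free in $\phi$. Truth
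sets $\sem{\phi}$ are defined as usual, negation is definable, and $\equiv$
denotes equivalence in all models. Preimages under a valuation-preserving
coalgebra morphism commute with unions, intersections and modalities, and hence
with the ordinal approximants of fixpoints. So such morphisms preserve and
reflect truth. A language is \emph{compact} if every finitely satisfiable set of
its formulas is true at some state of some model.

We need the following form of the standard transformation into guarded formulas
(cf.~\cite{Walu}). A \emph{lattice combination} is one built with
$\bot,\top,\wedge,\vee$.

\begin{lemma}[Unfolding]\label{lem:unfold}
Every $\mu$-formula $\phi$ belongs to a finite set $\Phi$ each of whose members
is equivalent to a lattice combination of free literals of $\phi$ and of
formulas $\dia{\heartsuit}\theta$, where $\heartsuit$ occurs in $\phi$ and
$\theta\in\Phi$.
\end{lemma}
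\begin{proof}
We use induction on $\phi$, requiring also that all free literals of members of
$\Phi$ are free in $\phi$. Except for binders, it suffices to add $\phi$ to the
sets for its immediate subformulas. Let $\phi=\mu p.\psi$, and let $\Psi$ be the
set for $\psi$. By distributivity, $\psi\equiv\delta\vee(p\wedge\varepsilon)$,
where $\delta$ and $\varepsilon$ are lattice combinations of free literals of
$\phi$ and formulas $\dia{\heartsuit}\theta$ with $\theta\in\Psi$. As functions
of $p$, both $\psi$ and $\delta$ are monotone, and they have the same prefixed
points. Hence $\phi\equiv\delta[\phi/p]$. Put
$\Phi=\{\phi\}\cup\{\theta[\phi/p]\mid\theta\in\Psi\}$. The combination for
$\theta[\phi/p]$ is obtained from that for $\theta$ by replacing $p$ with $\phi$
under the modalities, and with $\delta[\phi/p]$ outside them. The case of $\nu$
is dual.
\end{proof}

\subsection{Dynamic syntax and semantics}

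\emph{Dynamic formulas} and \emph{actions} are given by
\[ \phi::=p\mid\bot\mid\neg\phi\mid\phi\wedge\phi\mid\dia{\alpha}\phi,
\qquad
\alpha::=a\mid\phi?\mid\alpha;\alpha\mid\alpha\cup\alpha\mid
\alpha\cap\alpha\mid\alpha^* . \]
Formulas inside tests count as subformulas.

\begin{definition}[Dynamic semantics]
In a model, every action denotes a monotone operator on $\Pow X$. We put
$\sem{\dia{\alpha}\phi}=\sem{\alpha}(\sem{\phi})$,
$\sem{\phi?}(U)=\sem{\phi}\cap U$ and
$\sem{\alpha;\beta}=\sem{\alpha}\circ\sem{\beta}$. The operations $\cup$ and
$\cap$ are interpreted pointwise, and $\sem{\alpha^*}(U)$ is the least set $Y$
with $U\cup\sem{\alpha}(Y)\subseteq Y$.
\end{definition}

Call a $\mu$-formula \emph{inductive} if it is built from atomic propositions
using $\bot,\top,\wedge,\vee,\mu$ and modalities in $\Lambda$. Since
$\dia{\alpha^*}\phi\equiv\mu q.\,\phi\vee\dia{\alpha}q$ for fresh $q$, induction
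on $\alpha$ gives
\begin{equation}\label{eq:inductive}
\dia{\alpha}\phi\equiv\psi(\chi_1,\dots,\chi_n),\quad
\text{where $\psi$ is inductive and each $\chi_i$ is $\phi$ or is tested in
$\alpha$.}
\end{equation}
So we may regard dynamic formulas as $\mu$-formulas. We also use their
description by equations.

\begin{definition}[Equation system]\label{def:system}
For each dynamic formula $\delta$ take a variable $x_\delta$, and define a term
$e_\delta$ by
\[\begin{array}{lll}
e_{\dia{a}\phi}=\dia{a}x_\phi, &
e_{\dia{\alpha\cup\beta}\phi}=x_{\dia{\alpha}\phi}\vee x_{\dia{\beta}\phi}, &
e_{\dia{\alpha;\beta}\phi}=x_{\dia{\alpha}\dia{\beta}\phi},\\[1mm]
e_{\dia{\chi?}\phi}=\chi\wedge x_\phi,\quad &
e_{\dia{\alpha\cap\beta}\phi}=x_{\dia{\alpha}\phi}\wedge x_{\dia{\beta}\phi},\quad &
e_{\dia{\alpha^*}\phi}=x_\phi\vee x_{\dia{\alpha}\dia{\alpha^*}\phi},
\end{array}\]
and $e_\delta=\delta$ if $\delta$ is not of the form $\dia{\alpha}\phi$. For
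$\delta_0=\dia{\alpha}\phi$, let $D=D(\delta_0)$ be the least set that contains
$\delta_0$ and contains $\delta'$ whenever $\delta\in D$ and $x_{\delta'}$ occurs
in $e_\delta$. A \emph{solution} of $D$ in a model is a family
$Y=(Y_\delta)_{\delta\in D}$ of sets of states with
$e_\delta(Y)\subseteq Y_\delta$ for all $\delta\in D$.
\end{definition}

The set $D$ is finite by the argument of Fischer and Ladner \cite{FL}. The
formulas that occur as constants in its terms are proper subformulas of
$\delta_0$.

\begin{lemma}\label{lem:least}
In every model, $Y=(\sem{\delta})_{\delta\in D}$ is the least solution of $D$,
and $e_\delta(Y)=Y_\delta$.
\end{lemma}
\begin{proof}
The equalities are immediate. Let $Z$ be a solution. By induction on $\alpha$,
if $\dia{\alpha}\phi\in D$ then $\phi\in D$ and
$\sem{\alpha}(Z_\phi)\subseteq Z_{\dia{\alpha}\phi}$. The only case that does not
follow directly is $\alpha=\beta^*$. There, writing $\delta=\dia{\beta^*}\phi$,
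we have
$Z_\phi\cup\sem{\beta}(Z_\delta)\subseteq Z_\phi\cup Z_{\dia{\beta}\delta}
\subseteq Z_\delta$, as needed. Now $\sem{\delta}\subseteq Z_\delta$ follows by
induction on the number of leading modalities of $\delta$.
\end{proof}

\subsection{Monads and axioms}\label{sec:monads}

In this subsection and in Section~\ref{sec:strong}, we assume that:
\begin{itemize}
\item $T$ is a monad on $\mathsf{Set}$ with unit $\eta$, and each $TX$ is a
complete lattice.
\item $\lambda$ is a monotone predicate lifting for $T$. We write $t\Vdash U$ for
$t\in\lambda_X(U)$.
\item $\lambda$ is \emph{diamond-like}: $\bigvee_i t_i\Vdash U$ iff
$t_i\Vdash U$ for some $i$.
\item The transpose of $\lambda$ is a monad morphism to the neighbourhood monad.
Writing $s[f]\in TX$ for the Kleisli extension of $f\colon I\to TX$ applied to
$s\in TI$, this means (cf.~\cite[Lemma~2.8]{HK}) that
\begin{equation}\label{eq:monad}
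\eta(x)\Vdash U\iff x\in U,\qquad
s[f]\Vdash U\iff s\Vdash\{i\in I\mid f(i)\Vdash U\}.
\end{equation}
\item $\Ax$ is a one-step sound and complete set of rank-1 axioms in one
modality $\Diamond$. That is, for finite $F$, a Boolean combination of
expressions $\Diamond W$ with $W\subseteq F$ holds of every $t\in TF$ (reading
$\Diamond W$ as $t\Vdash W$) iff it follows propositionally from instances of
$\Ax$ over $\Pow F$.
\end{itemize}
Given a nonempty countable set $A_0$ of atomic actions, we take $G=T^{A_0}$,
with one modality for each $a\in A_0$, namely $\lambda$ applied to the $a$-th
component. The resulting \emph{$T$-models} have a map $\gamma_a\colon X\to TX$
for each $a$, and $x\in\sem{a}(U)$ iff $\gamma_a(x)\Vdash U$.

\begin{definition}[Continuity]
The lifting $\lambda$ is \emph{continuous} if, for all sets $X$ and all chains
$U_0\subseteq U_1\subseteq\cdots\subseteq X$, we have
$\lambda_X(\bigcup_nU_n)=\bigcup_n\lambda_X(U_n)$.
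\end{definition}

\begin{example}\label{ex:monads}
The following monads from \cite{HK} satisfy our assumptions.
(i) The powerset monad $\Pow$, with union as join, the Kripke diamond, and the
axioms of $\mathbf K$.
(ii) The monotone neighbourhood monad $\Mon$, with union as join, $N\Vdash U$
iff $U\in N$, and the axiom $\Diamond(p\wedge q)\to\Diamond p$.
(iii) The monad $\Fil$ of possibly improper filters, with intersection as join,
$N\Vdash U$ iff $X\setminus U\notin N$, and the axioms of $\mathbf K$. These are
one-step complete because filters on finite sets are principal.
The first lifting is continuous. The other two are not, as the cofinite filter
on $\omega$ shows.
\end{example}

\begin{example}\label{ex:chain}
Put $\pi_0=p$ and $\pi_{n+1}=p\vee\dia{a}\pi_n$. The \emph{chain} is the
$T$-model on $\omega$ in which $p$ holds only at $0$, and every atomic action
maps $n+1$ to $\eta(n)$ and $0$ to $\eta(0)$. The \emph{extended chain} has a
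further state $\infty$, and $\infty\in\sem{a}(U)$ iff $U\cap\omega$ lies in a
fixed non-principal ultrafilter. It can be viewed as an $\Mon$-model or as an
$\Fil$-model. In both chains $\sem{\pi_n}=\{0,\dots,n\}$, while $\dia{a^*}p$
holds everywhere. So $\infty$ satisfies
$\{\dia{a^*}p\}\cup\{\neg\pi_n\mid n\in\omega\}$.
\end{example}

\begin{definition}[Dynamic logic]
The calculus $\Log$ has as axioms all propositional tautologies, all
substitution instances of $\Ax$ with an atomic $\dia{a}$ for $\Diamond$, and
\[\begin{array}{ll}
\dia{\alpha\cup\beta}\phi\leftrightarrow\dia{\alpha}\phi\vee\dia{\beta}\phi,\qquad&
\dia{\alpha;\beta}\phi\leftrightarrow\dia{\alpha}\dia{\beta}\phi,\qquad
\dia{\chi?}\phi\leftrightarrow\chi\wedge\phi,\\[1mm]
\dia{\alpha\cap\beta}\phi\leftrightarrow\dia{\alpha}\phi\wedge\dia{\beta}\phi,&
\dia{\alpha^*}\phi\leftrightarrow\phi\vee\dia{\alpha}\dia{\alpha^*}\phi .
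\end{array}\]
Its rules are modus ponens, monotonicity and induction:
\[ \frac{\phi\quad\phi\to\psi}{\psi}\qquad\qquad
\frac{\phi\to\psi}{\dia{\alpha}\phi\to\dia{\alpha}\psi}\qquad\qquad
\frac{\phi\vee\dia{\alpha}\psi\to\psi}{\dia{\alpha^*}\phi\to\psi}. \]
A set of formulas is \emph{consistent} if $\Log$ refutes no finite conjunction
of its members. We call $\Log$ \emph{strongly complete} if every consistent set
is satisfiable in a $T$-model.
\end{definition}

The calculus is sound. The instances of $\Ax$ are valid by one-step soundness
and naturality, and the remaining axioms and rules are sound for arbitrary
monotone operators. All our results on $\Log$ hold, with the same proofs, if
$\cap$ is omitted from the language.

\begin{remark}\label{rem:HK}
Hansen and Kupke interpret actions by Kleisli arrows. They assume in addition
that Kleisli composition $\ast$ left-distributes over joins, and define $f^*$ as
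the join of the finite powers of $f$. Applied to a constant arrow followed by
tests, left-distributivity implies that $\lambda$ preserves all unions. Under
their assumption, therefore, the two semantics agree and $\lambda$ is continuous.
It follows that $\Mon$ and $\Fil$ with the above joins are not left-distributive,
contrary to \cite[Lemma~2.2 and Example~2.3]{HK}. Indeed, with the join of the
finite powers, the star axiom would fail at the state $\infty$ of
Example~\ref{ex:chain}. This is why we use the least fixpoint, as is standard in
GL (see \cite{Platzer} for a comparison of the two readings).

Every $\cap$-free action still denotes a Kleisli arrow. For $f^*$ one takes the
eventual value of the increasing ordinal sequence
$f_\zeta=\eta\vee\bigvee_{\zeta'<\zeta}f\ast f_{\zeta'}$. For $\Mon$ the same is
true of all actions. In these cases the instances of $\Ax$ for compound actions,
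which are axioms in \cite{HK}, are valid, and so they are derivable in $\Log$ by
Proposition~\ref{prop:weak} below.
\end{remark}

\section{Compactness}\label{sec:compact}

In this section $(G,\Lambda)$ is arbitrary. We show that compactness in the
presence of fixpoints is decided by constraints over a single set. Let
$C=2^\omega$ be Cantor space, and let $C_0\subseteq C$ be the dense set of
sequences that are eventually zero. Recall that $U\subseteq C$ is clopen iff
membership in $U$ depends on finitely many bits.

\begin{definition}[Tightness]
A \emph{Cantor theory} is a finitely satisfiable set of constraints
$\heartsuit U$ over $C$, with $\heartsuit\in\Lambda^\pm$ and $U$ clopen. We call
$(G,\Lambda)$ \emph{tight} if, for every Cantor theory $\Theta$ and every finite
$\Theta_0\subseteq\Theta$ whose modalities lie in $\Lambda$, the set
\[ \Theta\cup\{a(U\cap C_0)\mid aU\in\Theta_0\} \]
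is satisfiable in $GC$.
\end{definition}

Cantor theories are countable. The case $\Theta_0=\emptyset$ is the kind of
condition used for canonical models of logics without fixpoints \cite{SP}.
Fixpoints add the demand that any finitely many constraints can be met inside
the dense set.

\begin{lemma}\label{lem:osc}
If $(G,\Lambda)$ is one-step compact, then $(G,\Lambda^\pm)$ and $(G,\Lambda)$
are tight.
\end{lemma}
\begin{proof}
Let $\Theta$ be a Cantor theory and
$\Theta'=\{\heartsuit(U\cap C_0)\mid\heartsuit U\in\Theta\}$. Suppose that $t$
satisfies a finite part of $\Theta$, whose sets depend only on the first $n$
bits. Let $g\colon C\to C$ set all later bits to zero. Then
$g^{-1}(U\cap C_0)=U$ for these sets, so $Gg(t)$ satisfies the corresponding part
of $\Theta'$. By one-step compactness some element satisfies $\Theta'$, and by
monotonicity it satisfies $\Theta$.
\end{proof}

\begin{example}
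(i) The functor $\Pow$ with the Kripke diamond is not tight. For $c\notin C_0$,
the theory $\{\Diamond C\}\cup\{\Box U\mid c\in U,\ U\text{ clopen}\}$ is
satisfied only by $\{c\}$, which violates $\Diamond C_0$.

(ii) The converse of Lemma~\ref{lem:osc} fails. Let $GX$ consist of the sequences
$(u_i)_{i\in\omega}$ of ultrafilters on $X$ that are principal for all but
finitely many $i$, and let $a_iU$ say that $U\in u_i$. These modalities are
self-dual. The constraints $a_i(\omega\setminus\{n\})$, for $i,n\in\omega$,
refute one-step compactness. Given $\Theta_0\subseteq\Theta$, however, choose
$c_i\in\bigcap\{U\mid a_iU\in\Theta\}$ by compactness of $C$. If $a_i$ occurs in
$\Theta_0$, let $u_i$ contain $C_0$ and all neighbourhoods of $c_i$. Otherwise
let $u_i$ be principal at $c_i$. This proves tightness.
\end{example}

\subsection{Layered models}

Throughout this subsection, $(G,\Lambda)$ is tight. Enumerate all
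$\mu$-formulas as $\phi_0,\phi_1,\dots$, and let $S$ be the set of maximal
finitely satisfiable sets of $\mu$-formulas. Let $B$ be a coproduct of models,
chosen so that every satisfiable $\mu$-formula is true somewhere in $B$. For
$b\in B$, let $\tau(b)\in S$ be the set of $\mu$-formulas true at $b$.

\begin{lemma}\label{lem:r}
There is a surjection $r\colon C\to S$ such that $r(C_0)\subseteq\tau(B)$ and
each set $U_\phi=\{c\mid\phi\in r(c)\}$ is clopen.
\end{lemma}
\begin{proof}
For each finite binary word $w$ we choose a formula $\sigma_w$ and a state
$b_w\in B$ satisfying it, starting with $\top$ for the empty word. Let $w$ have
length $n$, and let $\phi$ be the one of $\phi_n,\neg\phi_n$ that is true at
$b_w$. Put $\sigma_{w0}=\sigma_w\wedge\phi$ and $b_{w0}=b_w$. Put
$\sigma_{w1}=\sigma_w\wedge\neg\phi$ if this is satisfiable, and
$\sigma_{w1}=\sigma_{w0}$ otherwise, and choose any $b_{w1}$ satisfying
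$\sigma_{w1}$.

Let $r(c)$ consist of the formulas entailed by $\sigma_w$ for some prefix $w$ of
$c$. This set is finitely satisfiable, and the first $n+1$ bits of $c$ decide
$\phi_n$. So $r(c)\in S$ and $U_{\phi_n}$ is clopen. If $\Gamma\in S$ contains
$\sigma_w$, then it contains $\sigma_{w0}$ or $\sigma_{w1}$, so $r$ is onto.
Finally, $r(w00\cdots)=\tau(b_w)$.
\end{proof}

Tightness lets a new state meet only finitely many of its obligations inside
$B$. We therefore use infinitely many copies $S_k=S\times\{k\}$ of $S$, and let
each copy pass its other obligations on to the next. Put
$X=B+\bigcup_{k\in\omega}S_k$, extend $\tau$ by $\tau(\Gamma,k)=\Gamma$, and write
$|\phi|=\{x\in X\mid\phi\in\tau(x)\}$. The valuation is $V(p)=|p|$.

\begin{lemma}[Existence lemma]\label{lem:layers}
The coalgebra on $B$ extends to a coalgebra on $X$ such that, for all
$x=(\Gamma,k)$:
\begin{enumerate}
\item if $\dia{\heartsuit}\theta\in\Gamma$, then
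$x\in\sem{\heartsuit}(|\theta|\cap(B\cup S_{k+1}))$;
\item if $\dia{a}\theta\in\Gamma\cap\{\phi_0,\dots,\phi_k\}$ with $a\in\Lambda$,
then $x\in\sem{a}(|\theta|\cap B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Theta=\{\heartsuit U_\theta\mid\dia{\heartsuit}\theta\in\Gamma\}$, and choose
$s\colon B\to C$ with $r\circ s=\tau$. Any finite part of $\Gamma$ is true at some
$b\in B$. As $s^{-1}(U_\theta)$ is the truth set of $\theta$ in $B$, the element
$Gs(\gamma(b))$ satisfies the corresponding part of $\Theta$. So $\Theta$ is a
Cantor theory. Let $\Theta_0$ consist of the constraints $aU_\theta$ arising in
item~2, and let $t\in GC$ be given by tightness.

Define $h\colon C\to X$ as follows. For $c\in C_0$, let $h(c)$ be a state of $B$
with theory $r(c)$. For $c\notin C_0$, let $h(c)=(r(c),k+1)$. Then
\[ h^{-1}(|\theta|\cap(B\cup S_{k+1}))=U_\theta
\qquad\text{and}\qquad h^{-1}(|\theta|\cap B)=U_\theta\cap C_0 . \]
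Hence $\gamma(x)=Gh(t)$ has both properties.
\end{proof}

From now on truth sets are taken in this model. The inclusion of $B$ is a
coalgebra morphism, so $\sem{\theta}\cap B=|\theta|\cap B$ for all $\theta$.
Moreover,
\begin{equation}\label{eq:coh}
\sem{a}(|\theta|)=|\dia{a}\theta| .
\end{equation}
On $B$ this holds by naturality. On $S_k$ it follows from item~1, applied to $a$
and to its dual. Call a formula $\chi$ \emph{realised} if
$|\chi|\subseteq\sem{\chi}$.

\begin{lemma}\label{lem:lower}
Let $\Phi$ be a finite set of $\mu$-formulas. Suppose that each member is
equivalent to a lattice combination of realised formulas and of formulas
$\dia{a}\theta$ with $a\in\Lambda$ and $\theta\in\Phi$. Then every member of
$\Phi$ is realised.
\end{lemma}
\begin{proof}
Choose $m$ such that the finitely many formulas $\dia{a}\theta$ used in these
combinations are among $\phi_0,\dots,\phi_m$. We claim that
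$|\theta|\cap S_k\subseteq\sem{\theta}$ for all $\theta\in\Phi$ and all $k$.
Members of $S$ respect equivalence and the lattice connectives. So, for a given
$k$, it suffices to show that each of the used formulas $\dia{a}\theta$ is true
at $(\Gamma,k)$ whenever it belongs to $\Gamma$.

For $k\geq m$ this follows from item~2 of Lemma~\ref{lem:layers}, since
$|\theta|\cap B\subseteq\sem{\theta}$. For $k<m$ we use downward induction. The
claim for $k+1$ gives $|\theta|\cap(B\cup S_{k+1})\subseteq\sem{\theta}$, and
item~1 applies.
\end{proof}

\begin{lemma}[Truth lemma]\label{lem:truth}
We have $\sem{\phi}=|\phi|$ for every dynamic formula $\phi$. If
$\Lambda=\Lambda^\pm$, the same holds for every $\mu$-formula.
\end{lemma}
\begin{proof}
Suppose first that $\Lambda=\Lambda^\pm$. Literals are realised, so every
$\mu$-formula is realised by Lemmas~\ref{lem:unfold} and~\ref{lem:lower}. Applying
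this to $\phi$ and $\neg\phi$ gives the equality.

For general $\Lambda$, let $\psi(q_1,\dots,q_n)$ be inductive, with all its free
propositions displayed, and let $\psi^X$ be the operator on $\Pow X$ that it
defines. We claim that, for all $\mu$-formulas $\chi_1,\dots,\chi_n$,
\begin{equation}\label{eq:upper}
\psi^X(|\chi_1|,\dots,|\chi_n|)\subseteq|\psi(\chi_1,\dots,\chi_n)| .
\end{equation}
The proof is by induction on $\psi$. The lattice cases are clear, and the modal
case follows from \eqref{eq:coh} and monotonicity. If $\psi=\mu q.\psi_0$, put
$\chi=\psi(\vec\chi)$. The induction hypothesis gives
$\psi_0^X(|\vec\chi|,|\chi|)\subseteq|\psi_0(\vec\chi,\chi)|=|\chi|$. So $|\chi|$
is a prefixed point, which proves \eqref{eq:upper}.

Now use induction on dynamic formulas. The atomic and Boolean cases are clear.
Write $\dia{\alpha}\phi\equiv\psi(\vec\chi)$ as in \eqref{eq:inductive}, so that
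$\sem{\chi_i}=|\chi_i|$ by induction. Then \eqref{eq:upper} gives
$\sem{\dia{\alpha}\phi}\subseteq|\dia{\alpha}\phi|$. For the converse, apply
Lemma~\ref{lem:unfold} to $\psi$ and substitute $\vec\chi$ in the resulting set.
All modalities of $\psi$ lie in $\Lambda$ and the $\chi_i$ are realised, so
Lemma~\ref{lem:lower} shows that $\psi(\vec\chi)$ is realised.
\end{proof}

\subsection{From compactness to tightness}

For the converse, we use a least fixpoint to find a state that satisfies an
infinite theory, and that meets the constraints in $\Theta_0$ using only states
that do not.

\begin{proposition}\label{prop:necessary}
If the dynamic language over $(G,\Lambda)$ is compact, then $(G,\Lambda)$ is
tight.
\end{proposition}
\begin{proof}
Let $\Theta$ and $\Theta_0$ be as in the definition of tightness. Write $\Theta$
as the union of finite sets $\Theta_0\subseteq\Theta_1\subseteq\cdots$. Take
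distinct atomic propositions $q,p_0,p_1,\dots$. For clopen $U$, let $\xi_U$ be a
propositional formula that defines $U$ when $p_j$ is read as bit $j$. Put
\[ \theta_0=\top,\qquad
\theta_{n+1}=\theta_n\wedge\neg q\wedge
\bigwedge_{\heartsuit U\in\Theta_n}\dia{\heartsuit}(\xi_U\wedge\theta_n),
\qquad
\rho=\mu z.\,q\vee\bigwedge_{aU\in\Theta_0}\dia{a}(\xi_U\wedge z). \]
All of these are equivalent to dynamic formulas. In particular $\rho\equiv\top$ if
$\Theta_0$ is empty, and otherwise
$\rho\equiv\dia{(\bigcap_{aU\in\Theta_0}(a;\xi_U?))^*}q$.

The set $\{\rho,\theta_0,\theta_1,\dots\}$ is finitely satisfiable. To see this,
let $t\in GC$ satisfy $\Theta_N$. Consider the carrier $C\times\{0,\dots,N\}$,
with injections $\iota_0,\dots,\iota_N$ of $C$. Put $\gamma(c,0)=G\iota_0(t)$ and
$\gamma(c,i+1)=G\iota_i(t)$. Let $p_j$ hold at $(c,i)$ iff $c_j=1$, and let $q$
hold iff $i=0$. By induction on $i$, $\rho$ holds on every layer $i$. By
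induction on $n\leq N$, $\theta_n$ holds on all layers $i\geq n$. So
$\rho,\theta_0,\dots,\theta_N$ hold on layer $N$.

By compactness there is a model $(Y,\gamma,V)$ in which $\sem{\rho}$ meets
$Z=\bigcap_n\sem{\theta_n}$. Then $Y\setminus Z$ is not a prefixed point of the
operator defining $\rho$. Since $q$ is false on $Z$, there is therefore an
$x\in Z$ with
\begin{equation}\label{eq:exit}
x\in\sem{a}(\sem{\xi_U}\setminus Z)\qquad\text{for all }aU\in\Theta_0 .
\end{equation}
Choose $m$ such that the sets in $\Theta_0$ depend only on bits $j<m$. Define
$g\colon Y\to C$ by
\[ g(y)_j=1\iff y\in\sem{p_j}\text{ and }(j<m\text{ or }y\in\sem{\theta_j}). \]
We show that $Gg(\gamma(x))$ witnesses tightness.

Let $\heartsuit U\in\Theta$. Choose $n$ such that $\heartsuit U\in\Theta_n$ and $U$
depends only on bits $j<n$. The sets $\sem{\theta_j}$ decrease, so
$\sem{\xi_U\wedge\theta_n}\subseteq g^{-1}(U)$. As $\theta_{n+1}$ holds at $x$, the
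element $Gg(\gamma(x))$ satisfies $\heartsuit U$. Next let $aU\in\Theta_0$. A
state outside $Z$ satisfies only finitely many $\theta_j$, so $g$ maps it into
$C_0$. By the choice of $m$ we get
$\sem{\xi_U}\setminus Z\subseteq g^{-1}(U\cap C_0)$. By \eqref{eq:exit},
$Gg(\gamma(x))$ satisfies $a(U\cap C_0)$.
\end{proof}

\begin{theorem}\label{thm:compact}
Let $G$ be a set functor with $G1\neq\emptyset$, let $\Lambda$ be a nonempty
countable set of monotone unary predicate liftings for $G$, and let $P_0$ be
countably infinite.
\begin{enumerate}
\item The dynamic language, including $\cap$, is compact iff $(G,\Lambda)$ is
tight.
\item The coalgebraic $\mu$-calculus is compact iff $(G,\Lambda^\pm)$ is tight.
\end{enumerate}
\end{theorem}
\begin{proof}
A finitely satisfiable set extends to some $\Gamma\in S$. Given tightness, it is
true at $(\Gamma,0)$ by Lemma~\ref{lem:truth}, which for item~2 we apply to
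$\Lambda^\pm$. The converses follow from Proposition~\ref{prop:necessary}, since
the $\mu$-calculus contains the dynamic language over $(G,\Lambda^\pm)$.
\end{proof}

\section{Strong Completeness}\label{sec:strong}

We return to the assumptions of Section~\ref{sec:monads}. We first show that a
single failure of continuity makes $(T,\lambda)$ one-step compact. We then build
strongly coherent models, finite ones for weak completeness and canonical ones
for global consequence.

\subsection{Discontinuous liftings}

\begin{lemma}[Limit lemma]\label{lem:limit}
If $\lambda$ is not continuous, then there is an $\ell\in T\omega$ such that
$\ell\Vdash K$ for all cofinite $K$ and for no finite $K$. Consequently, $T$ and
$T^{A_0}$ are one-step compact.
\end{lemma}
\begin{proof}
Take $t\in TX$ and a chain $(U_n)$ with union $U$ such that $t\Vdash U$, but
$t\nVdash U_n$ for all $n$. For $x\in U$, let $n(x)$ be the least $n$ with
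$x\in U_n$. Define $f_k\colon X\to T\omega$ by $f_k(x)=\eta(n(x)+k)$ for $x\in U$,
and let $f_k(x)$ be the empty join otherwise. By \eqref{eq:monad},
\[ t[f_k]\Vdash K\iff t\Vdash\{x\in U\mid n(x)+k\in K\}. \]
If $K$ is finite, the set on the right is contained in some $U_n$. If $K$ contains
all numbers $\geq k$, it equals $U$. As $\lambda$ is monotone and diamond-like,
$\ell=\bigvee_k t[f_k]$ is as required.

Now enumerate a countable, finitely satisfiable set of constraints over a set
$Y$, and let $t_n\in TY$ satisfy the first $n$ of them. Each constraint demands
either $t\Vdash W$ or $t\nVdash W$ for some $W\subseteq Y$. The set
$\{n\mid t_n\Vdash W\}$ is cofinite in the first case and finite in the second. By
\eqref{eq:monad}, $\ell[n\mapsto t_n]$ satisfies all the constraints. For
$T^{A_0}$, do this in each component.
\end{proof}

\subsection{Strongly coherent models}

In the rest of this section all formulas are dynamic. A \emph{theory} is a set
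$\Th$ of formulas that contains the axioms of $\Log$ and is closed under its
rules. It need not be closed under substitution. A \emph{$\Th$-MCS} is a maximal
propositionally consistent set containing $\Th$.

\begin{lemma}\label{lem:finite}
Let $(\xi_i)_{i\in F}$ be finitely many formulas that are pairwise exclusive and
jointly exhaustive modulo a theory $\Th$. For $W\subseteq F$ put
$\xi_W=\bigvee_{i\in W}\xi_i$. For every $\Th$-MCS $\Xi$ and every $a\in A_0$ there
is a $t\in TF$ such that, for all $W\subseteq F$, we have $t\Vdash W$ iff
$\dia{a}\xi_W\in\Xi$.
\end{lemma}
\begin{proof}
Modulo $\Th$, the map $W\mapsto\xi_W$ is a Boolean homomorphism. So replacing
$\Diamond W$ by $\dia{a}\xi_W$ turns instances of $\Ax$ over $\Pow F$ into members
of $\Th$. If there were no such $t$, the negation of its finite description would
follow from these instances, by one-step completeness. This would make $\Xi$
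inconsistent.
\end{proof}

The next proof is that of \cite{Parikh,HK}. We include it because the theorem of
\cite{HK} assumes left-distributivity, which by Remark~\ref{rem:HK} excludes the
monads that we need.

\begin{proposition}[Weak completeness]\label{prop:weak}
Every consistent formula is satisfiable in a $T$-model.
\end{proposition}
\begin{proof}
Let $\Th$ be the set of theorems of $\Log$. Let $\Phi$ be the closure of the given
formula under subformulas and under $\delta\mapsto D(\delta)$. This
Fischer--Ladner closure is finite. Let $F$ consist of the sets $\Xi\cap\Phi$ for
$\Th$-MCSs $\Xi$. For $\Gamma\in F$, let $\xi_\Gamma$ be the conjunction of the
members of $\Gamma$ and the negations of the members of $\Phi\setminus\Gamma$. Put
$\hat\phi=\{\Gamma\in F\mid\phi\in\Gamma\}$ and $V(p)=\hat p$. Then
$\vdash\phi\leftrightarrow\xi_{\hat\phi}$ for $\phi\in\Phi$. Let $\gamma_a(\Gamma)$
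be the join of the elements given by Lemma~\ref{lem:finite} for all $\Xi$ with
$\Xi\cap\Phi=\Gamma$. By diamond-likeness, this model is \emph{strongly coherent}:
\[ \Gamma\in\sem{a}(W)\iff\xi_\Gamma\wedge\dia{a}\xi_W\text{ is consistent}. \]

It suffices to prove $\sem{\delta_0}=\hat\delta_0$ for $\delta_0\in\Phi$, by
induction on subformulas. Only the case $\delta_0=\dia{\alpha}\phi$ needs an
argument. By strong coherence, the axioms and the induction hypothesis,
$(\hat\delta)_\delta$ is a solution of $D(\delta_0)$. So
$\sem{\delta_0}\subseteq\hat\delta_0$ by Lemma~\ref{lem:least}.

For the converse we show $\vdash\dia{\beta}\xi_W\to\xi_{\sem{\beta}(W)}$ for all
$W\subseteq F$, by induction on the subactions $\beta$ of $\alpha$. Atomic actions
use strong coherence, and tests use the outer induction hypothesis. The cases of
composition, $\cup$ and $\cap$ use their axioms and monotonicity. For $\beta^*$,
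put $Z=\sem{\beta^*}(W)$. Since $W\cup\sem{\beta}(Z)\subseteq Z$, we have
$\vdash\xi_W\vee\dia{\beta}\xi_Z\to\xi_Z$, and the induction rule applies. Taking
$\beta=\alpha$ and $W=\hat\phi=\sem{\phi}$ gives
$\hat\delta_0\subseteq\sem{\delta_0}$.
\end{proof}

For discontinuous $\lambda$, strong coherence can be achieved without passing to
a finite set. Given a theory $\Th$, let $S$ now be the set of all $\Th$-MCSs, and
put $\hat\phi=\{\Gamma\in S\mid\phi\in\Gamma\}$. These sets are the clopens of a
Stone topology on $S$, and $\hat\phi\subseteq\hat\psi$ iff $\phi\to\psi\in\Th$.

\begin{lemma}[Canonical existence lemma]\label{lem:canonical}
If $\lambda$ is not continuous, then there are maps $\gamma_a\colon S\to TS$ such
that, for all $U\subseteq S$,
\begin{equation}\label{eq:strong}
\sem{a}(U)=\bigcap\{\widehat{\dia{a}\psi}\mid U\subseteq\hat\psi\}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $a$ and $\Gamma$. Call $U$ \emph{required} if $\Gamma$ belongs to the
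right-hand side of \eqref{eq:strong}. For required $U$, consider the countably
many constraints
\[ t\Vdash U,\qquad t\nVdash\hat\psi\quad\text{for all $\psi$ with }
\dia{a}\psi\notin\Gamma . \]
We check that they are finitely satisfiable. Given such formulas
$\psi_1,\dots,\psi_m$, let $(\hat\xi_i)_{i\in F}$ be the nonempty cells of the
partition of $S$ generated by the $\hat\psi_j$. Choose $s(i)\in\hat\xi_i$, taking
$s(i)\in U$ whenever the cell meets $U$. Let $t\in TF$ be given by
Lemma~\ref{lem:finite} for $\Gamma$. For $W=s^{-1}(U)$ we have
$U\subseteq\hat\xi_W$, so $t\Vdash W$ and $Ts(t)\Vdash U$. For
$W=s^{-1}(\hat\psi_j)$ we have $\hat\xi_W=\hat\psi_j$, so $t\nVdash W$ and
$Ts(t)\nVdash\hat\psi_j$.

By Lemma~\ref{lem:limit}, some $t_U\in TS$ satisfies all the constraints. By
monotonicity, every set $U'$ with $t_U\Vdash U'$ is required. Hence
$\gamma_a(\Gamma)=\bigvee\{t_U\mid U\text{ required}\}$ satisfies
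$\gamma_a(\Gamma)\Vdash U'$ exactly for the required sets $U'$.
\end{proof}

\subsection{Standard canonical models}

We write $H\models_g\phi$ if every $T$-model in which all members of $H$ are true
everywhere also makes $\phi$ true everywhere. This \emph{global} consequence
relation is never finitary. The formulas
$p\vee\dia{a}q_{n+1}\to q_n$, for $n\in\omega$, globally entail
$\dia{a^*}p\to q_0$, because they make $\bigcap_n\sem{q_n}$ a prefixed point. The
first $N$ of them do not, as the chain with $V(q_n)=\{i\mid i+n\leq N\}$ shows. We
turn this example into a rule.

\begin{definition}[Infinitary induction]
Let $D=D(\delta_0)$ be as in Definition~\ref{def:system}. For each $n\in\omega$,
let $\vec\psi^{\,n}=(\psi^n_\delta)_{\delta\in D}$ be a family of formulas. The
calculus $\Log^\omega$ extends $\Log$ by all rules
\[ \frac{e_\delta(\vec\psi^{\,n+1})\to\psi^n_\delta
   \quad\text{for all }\delta\in D,\ n\in\omega}
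   {\delta_0\to\psi^0_{\delta_0}} . \]
We write $\Th(H)$ for the least theory that contains $H$ and is closed under
these rules.
\end{definition}

If the premises are true everywhere in a model, then by monotonicity the sets
$\bigcap_n\sem{\psi^n_\delta}$ form a solution of $D$. By Lemma~\ref{lem:least} the
conclusion is true everywhere. So $\phi\in\Th(H)$ implies $H\models_g\phi$.

\begin{lemma}[Dynamic truth lemma]\label{lem:dyntruth}
Let $\lambda$ be discontinuous and $\Th=\Th(H)$. In the model of
Lemma~\ref{lem:canonical} with $V(p)=\hat p$, we have $\sem{\phi}=\hat\phi$ for all
dynamic formulas $\phi$.
\end{lemma}
\begin{proof}
We use induction on subformulas, and again only the case
$\delta_0=\dia{\alpha}\phi$ needs an argument. Let $D=D(\delta_0)$ and
$Y_\delta=\sem{\delta}$. By \eqref{eq:strong}, the axioms and the induction
hypothesis, $(\hat\delta)_{\delta\in D}$ is a solution. So
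$Y_{\delta_0}\subseteq\hat\delta_0$.

For the converse, we first note that each $Y_\delta$ is closed. By
\eqref{eq:inductive}, $\delta$ is equivalent to an inductive formula applied to
proper subformulas of $\delta_0$. By Lemma~\ref{lem:unfold} and the induction
hypothesis, $Y_\delta$ is thus a finite lattice combination of clopens and sets of
the form $\sem{a}(U)$. The latter are closed by \eqref{eq:strong}.

Call a family $\vec\psi=(\psi_\delta)_{\delta\in D}$ a \emph{cover} if
$Y_\delta\subseteq\hat\psi_\delta$ for all $\delta\in D$. Covers are closed under
componentwise conjunction. Hence, for fixed $\delta$, the clopens
$\widehat{e_\delta(\vec\psi)}$ form a downward directed family as $\vec\psi$ ranges
over the covers. Its intersection is $e_\delta(Y)=Y_\delta$. For the terms
$\dia{a}x_{\delta'}$ this is \eqref{eq:strong}. For the others it holds because each
closed set $Y_{\delta'}$ is the intersection of its clopen supersets, and finite
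unions and intersections commute with directed intersections.

Now let $\vec\psi$ be a cover. As $S$ is compact and $D$ is finite, there is a
cover $\vec\psi'$ with $\widehat{e_\delta(\vec\psi')}\subseteq\hat\psi_\delta$ for
all $\delta\in D$. Repeating this step gives covers
$\vec\psi=\vec\psi^{\,0},\vec\psi^{\,1},\dots$ for which all premises of the
infinitary rule lie in $\Th$. So $\hat\delta_0\subseteq\hat\psi_{\delta_0}$. Every
clopen superset of $Y_{\delta_0}$ is a component of some cover, since we may take
$\top$ elsewhere. As $Y_{\delta_0}$ is closed, $\hat\delta_0\subseteq Y_{\delta_0}$.
\end{proof}

\begin{theorem}\label{thm:strong}
Under the assumptions of Section~\ref{sec:monads}, and for the countable dynamic
language with or without $\cap$, the following are equivalent.
\begin{enumerate}
\item The lifting $\lambda$ is not continuous.
\item The coalgebraic $\mu$-calculus is compact over $T$-models.
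\item The finitary calculus $\Log$ is strongly complete for $T$-models.
\item The calculus $\Log^\omega$ is complete for global consequence: $H\models_g\phi$
implies $\phi\in\Th(H)$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(1)\Rightarrow(2)$ follows from Lemmas~\ref{lem:limit} and~\ref{lem:osc} and
Theorem~\ref{thm:compact}.

$(2)\Rightarrow(3)$. A consistent set is finitely satisfiable by
Proposition~\ref{prop:weak}, hence satisfiable.

$(3)\Rightarrow(1)$. The set $\{\dia{a^*}p\}\cup\{\neg\pi_n\mid n\in\omega\}$ of
Example~\ref{ex:chain} is finitely satisfiable in the chain, so it is consistent.
If $\lambda$ is continuous, then $\sem{\dia{a^*}p}=\bigcup_n\sem{\pi_n}$ in every
$T$-model, and the set is unsatisfiable.

$(1)\Rightarrow(4)$. If $\phi\notin\Th(H)$, then some $\Th(H)$-MCS omits $\phi$. By
Lemma~\ref{lem:dyntruth}, the canonical model makes $H$ true everywhere and $\phi$
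false somewhere.

$(4)\Rightarrow(1)$. Let $H=\{\pi_n\to q\mid n\in\omega\}$. If $\lambda$ is
continuous, then $H\models_g\dia{a^*}p\to q$. Consider the extended chain with
$V(q)=\omega$. It need not be a $T$-model, but it validates all instances of $\Ax$.
Indeed, on finitely many sets an ultrafilter agrees with a principal one, and
hence with some $\eta(x)$. It also validates $H$, and the other axioms and rules of
$\Log^\omega$ are sound for arbitrary monotone operators. So it validates $\Th(H)$.
Since $\dia{a^*}p\to q$ fails at $\infty$, this formula is not in $\Th(H)$.
\end{proof}

We conclude with the consequences for the monads of Example~\ref{ex:monads}.

\begin{corollary}
For countable languages the following hold.
(i) Dual-free GL, with or without intersection, is strongly complete for monotone
neighbourhood models, and $\Log^\omega$ axiomatises its global consequence.
(ii) Full GL and the monotone $\mu$-calculus are compact.
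(iii) PDL is strongly complete for $\Fil$-models, and $\Log^\omega$ axiomatises its
global consequence over them.
(iv) Kozen's axiomatisation \cite{Kozen} of the modal $\mu$-calculus is sound and
strongly complete for $\Fil$-models.
\end{corollary}
\begin{proof}
The liftings for $\Mon$ and $\Fil$ are discontinuous, so Theorem~\ref{thm:strong}
applies. This gives (i). It also gives (ii), because the clause
$\dia{\alpha^d}\phi\equiv\neg\dia{\alpha}\neg\phi$ extends the translation into the
$\mu$-calculus to full GL. For (iii), the $\cap$-free calculus for $\Fil$ is the
same as for $\Pow$, so its theorems are those of PDL by soundness and
Proposition~\ref{prop:weak}. For (iv), Kozen's system consists of $\mathbf K$, the
fixpoint axiom and the induction rule, all of which are sound for $\Fil$-models. By
Walukiewicz's theorem \cite{Walu}, every formula consistent in this system has a
Kripke model. A Kripke model is an $\Fil$-model whose filters are principal. So
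consistent sets are finitely satisfiable, and compactness applies.
\end{proof}

\section{Conclusion}

Whether iteration destroys compactness depends on the type of the models, and it
can be read off from a single transition step. Several questions remain.

Firstly, one can consider uncountable languages. For $\Mon$ and $\Fil$, the set $TX$
is closed in $2^{\Pow X}$, so one-step compactness holds for sets of constraints of
any size. Lemmas~\ref{lem:canonical} and~\ref{lem:dyntruth} use countability nowhere
else, and $\Th(\emptyset)$ is the set of theorems of $\Log$ by soundness and
Proposition~\ref{prop:weak}. Hence parts (i) and (iii) of the corollary hold with any
number of atomic propositions and actions. For other discontinuous liftings,
Lemma~\ref{lem:limit} provides only countable limits, and we do not have a criterion
for larger languages.

Secondly, our models are not subject to frame conditions. It would be useful to know
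which conditions the layered construction can be made to preserve, so as to include
topological semantics as in \cite{Sham}.

Finally, our axiomatisation of global consequence is restricted to dual-free
actions. Its proof uses that the components of a least solution are closed sets, and
that argument does not apply when dual modalities occur under a star. We leave global
consequence for full GL open.

\end{document}
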